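# Size-constrained k-clustering in the plane: how the exponent depends on the norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of partitioning $n$ integer points of the plane into $k$ clusters of prescribed sizes, minimizing the sum of the $p$-th powers of the $\ell_p$-distances from the centroids. Suppose the coordinates are polynomial in $n$. For $p=1$ and $p=2$ we solve the problem in $2^{O(k)}n^{O(\sqrt k)}$ time. For every integer $p\ge3$, in contrast, we reduce the search for a $\kappa$-clique in an $N$-vertex graph to the problem with only $2\kappa+2$ clusters of equal size. Hence, unless cliques can be found in $f(\kappa)N^{o(\kappa)}$ time, the best exponent of $n$ for $p\geq 3$ is $\Theta(k)$, although it is $O(\sqrt k)$ without size constraints. Under the same assumption, the best exponent for the Manhattan distance is $\Theta(\sqrt k)$.

**Keywords:** clustering, cluster size constraints, $\ell_p$-norms, Manhattan distance, parameterized complexity.

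## 1 Introduction

In distance clustering a set of points is divided into $k$ groups, and each point pays a power of its distance from the centroid of its group. The squared Euclidean distance gives the $k$-Means problem, and the Manhattan distance gives the $k$-Medians problem, which is NP-hard already in the plane [15]. In fixed dimension $k$-Means can be solved in $n^{O(k)}$ time [10]. The basic question about exact algorithms is therefore how fast the exponent of $n$ has to grow with $k$.

The known answers single out the plane. When the centres are chosen from a given list, Euclidean $k$-median has exponent $O(\sqrt k)$ in the plane, while in dimension 4 there is a conditional lower bound linear in $k$ [6]. For $k$-Means with free centres, Bai, Fomin and Xu [2] obtain the exponent $O(k/(\log k)^{2/3})$ in the plane and a conditional linear lower bound from dimension 3 on. Both algorithms use the planarity of the adjacency graph of the clusters.

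In this work the cluster sizes are prescribed, and a point pays the $p$-th power of its $\ell_p$-distance, as in [5]. For two clusters in the plane and $p=1$, Bertoni, Goldwurm, Lin and Pini [4] gave an $O(n^3\log n)$ algorithm, improved to $O(n^2\log n)$ in [12]. Related problems with many small clusters are NP-hard [9]. The conclusions of [4] ask what happens with more clusters and with other norms.

Here we show that the answer changes sharply between $p=2$ and $p=3$. The table gives the exponent of $n$ for integer points with polynomially bounded coordinates, ignoring factors that depend only on $k$.

| Problem in the plane | Upper bound | Conditional lower bound |
|---|---|---|
| $p=1$, prescribed sizes | $O(\sqrt k)$, Theorem 2 | no $o(\sqrt k)$, Theorem 3 |
| $p=2$, prescribed sizes | $O(\sqrt k)$, Theorem 2 | not treated |
| integer $p\ge3$, free sizes | $O(\sqrt k)$, Theorem 2 | not treated |
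| integer $p\ge3$, prescribed sizes | $O(k)$, Corollary 1 | no $o(k)$, Theorem 4 |

The lower bounds hold for clusters of equal size. As in [2], they assume that a clique of size $\kappa$ in an $N$-vertex graph cannot be found in $f(\kappa)N^{o(\kappa)}$ time. They do not need the Exponential Time Hypothesis, whose refutation has been announced (see [2]).

Our main result is the last line. For $p\ge3$, size constraints remove the advantage of the plane, and enumerating all separating diagrams gives the right order of the exponent. The reason is that the region occupied by a cluster may be disconnected, so that each of $k/2$ clusters can touch each of the other $k/2$.

We also remark that Theorem 3 holds without size constraints, so planar $k$-Medians with Manhattan distance is W[1]-hard. The planar lower bound of [6] concerns a Euclidean variant with listed centres and penalties.

Several ingredients are known. Separation by additive weights appears in [1] for $p=2$ and in [5] for two clusters. In optimal transport, the connectedness of the resulting regions is known to depend on the cost function [13]. Guessing separators of an unknown solution is the method of [14, 6], and the third line of the table is a direct adaptation of it, included for comparison. Encoding a graph by points near the common boundaries of regions is done in [6] in dimension 4.

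## 2 Problem definition

We fix an integer $p\ge1$, on which all implicit constants may depend, and set $c(z)=|z_1|^p+|z_2|^p$ for $z=(z_1,z_2)$. The input is a set $X\subset\mathbb Z^2$ of $n$ distinct points with coordinates at most $\Delta\geq 2$ in absolute value. The *weight* of a nonempty cluster $A\subseteq X$ is
$$W(A)=\min_{y\in\mathbb R^2}\sum_{z\in A}c(z-y),$$
and a minimizer $C_A$ is a *centroid* of $A$. The weight of a clustering is the sum of the weights of its clusters.

**Definition 1 (SCC($p$)).** *Given $X$ and positive integers $m_1,\dots,m_k$ with sum $n$, find a partition $A_1,\dots,A_k$ of $X$ of minimum weight such that $|A_i|=m_i$ for all $i$.*

The problem is *balanced* if all $m_i$ are equal. In the *unconstrained* problem only $k\le n$ is given. Hardness statements refer to deciding whether the optimum is at most a given threshold.

For $p\ge2$ the function $c$ is differentiable and strictly convex. The centroid is then unique and is characterized by
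$$\sum_{z\in A}\nabla c(z-C_A)=0.\tag{1}$$

**Proposition 1.** *One can list a set of* candidates *containing a centroid of every cluster, of size at most $n^2$ for $p=1$ and $(n\Delta)^{O(1)}$ for $p\ge2$. The costs of two assignments of input points to $O(k)$ candidates can be compared in $2^{O(k)}(n\log\Delta)^{O(1)}$ time, and in polynomial time if $p\le2$.*

*Proof.* For $p=1$ a coordinatewise median is a centroid, so we pair every input abscissa with every input ordinate. For $p\ge2$, by (1) and strict convexity, each coordinate of a centroid is a root of a nonzero integer polynomial of degree less than $p$, with coefficients at most $n(2\Delta)^p$ in absolute value. We take all pairs of real roots of such polynomials.

For $p\le2$ the candidates are rational. In general, the difference of two costs is an integer polynomial of degree at most $p$ in $O(k)$ such roots. Multiplying it by an integer of size $(n\Delta)^{O(k)}$ gives an algebraic integer of degree $2^{O(k)}$, whose conjugates have modulus $(n\Delta)^{O(k)}$. If this number is nonzero, its norm has absolute value at least 1. Hence $2^{O(k)}\log(n\Delta)$ bits of precision determine its sign. □

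*Remark 1.* Our reductions start from a graph $G$ with vertices $1,\dots,N$ and an integer $2\le\kappa\le N$. We may assume that $G$ has an edge and that $N$ exceeds any given constant. We construct a multiset of $n$ real points, with $N\le n\le N^{O(1)}$ and coordinates $N^{O(1)}$, leaving a gap $N^{-O(1)}$ between positive and negative instances.

Moving every point by at most $\eta\le1$ changes the weight of any clustering by at most $\eta N^{O(1)}$. So we can move the points to distinct nodes of a grid of step $N^{-O(1)}$ and rescale. This gives an equivalent instance of distinct integer points with $\Delta=n^{O(1)}$.

## 3 Separation results

In this section we describe the regions occupied by optimal clusters. We begin with a cyclic form of the swapping argument of [4, 5].

**Lemma 1.** *Let $p\ge2$, and let $A_1,\dots,A_k$ be an optimal solution of SCC($p$) with centroids $C_1,\dots,C_k$. For $u\neq v$, give the arc $(u,v)$ the length*
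$$d(u,v)=\min_{z\in A_u}\big(c(z-C_v)-c(z-C_u)\big).$$
*Then every directed cycle has positive length.*

*Proof.* Along a simple cycle, move the minimizing point of each cluster to the next cluster. The sizes are preserved, and the cost measured from the old centroids changes by the length of the cycle. If this length is not positive, the new clustering is optimal and has the same centroids. For a cluster $A_u$ that traded $z$ for $z'$, equation (1) gives $\nabla c(z-C_u)=\nabla c(z'-C_u)$. Since $\nabla c$ is injective, $z=z'$, a contradiction. □

**Theorem 1 (Separation).** *In the setting of Lemma 1 there are reals $w_1,\dots,w_k$ such that*
$$c(z-C_u)+w_u<c(z-C_v)+w_v\qquad\text{for all }z\in A_u,\ v\ne u.$$

*Proof.* Decrease all arc lengths by a positive amount so small that no negative cycle appears. Shortest-path potentials then give numbers with $w_u-w_v<d(u,v)$ for all $u\ne v$. □

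**Corollary 1.** *For $p\ge2$, SCC($p$) is solvable in $n^{O(k)}(\log\Delta)^{O(1)}$ time.*

*Proof.* Regard the coordinates of the $C_v$ and the numbers $w_v$ as $3k$ unknowns. The inequalities of Theorem 1 are decided by the signs of $O(nk^2)$ polynomials of degree at most $p$, including those that resolve the absolute values. The sign vectors realized by $s$ integer polynomials of degree at most $p$ in $m$ variables can be listed in $s^{m+1}p^{O(m)}$ time, up to a factor polynomial in the bit size [3]. We keep the resulting partitions that have the right sizes and compare them by Proposition 1. □

We now give three cases in which an optimal solution can be drawn without crossings. Let $Z$ consist of $X$, of $k$ copies of each candidate, and of three *corners* spanning a triangle with all these points in its interior. We perturb $Z$ symbolically [7]. For all sufficiently small values of the perturbation parameter, no three points are collinear, and every triple has a fixed orientation, computable in polynomial time.

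The *star* of a cluster is the union of the perturbed segments joining its points to one copy of a centroid. Weights always refer to the unperturbed points.

**Lemma 2.** *Some optimal solution has pairwise disjoint stars in each of the following cases: SCC(1), SCC(2), and the unconstrained problem with $p\ge2$.*

*Proof.* For SCC(1), fix distinct copies of centroids of an optimal solution. Among the assignments to them with the prescribed sizes, choose one of least perturbed $\ell_1$-length, breaking ties by perturbed Euclidean length. For a small perturbation it is also optimal for the original points. If two segments crossed, we could exchange their centroids. By the triangle inequality at the crossing, the first length would not increase and the second would decrease.

For SCC(2), the inequalities of Theorem 1 are affine in $z$. They define disjoint open convex regions, each containing a cluster and its mean. The stars are disjoint before the perturbation, and hence after it.

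In the unconstrained case the centroids are distinct, since otherwise we could merge two clusters at no cost and split off a point of positive cost. Suppose that $z\in A_u$ is at least as close to another centroid $C_v$ as to $C_u$. Then $z\ne C_u$, so $|A_u|\ge2$. Moving $z$ to $A_v$ does not increase the cost at the old centroids, and by (1) it changes the centroid of $A_u$. This contradicts optimality.

So every point is strictly closest to its own centroid in the $\ell_p$-norm. By the triangle inequality the same holds along the whole segment to that centroid, and the stars are disjoint. □

For $p\ge3$ the regions of Theorem 1 behave very differently. We use the diagonal coordinates
$$[s,t]=(s+t,\,s-t).$$
Given $\kappa\le N$, let $R=N^{p+1}$, $\delta=R^{-2}$, $\gamma=2\delta^p$ and $s_j=4j+4$. For $0\le i,j\le\kappa$ we define *sites* and additive weights
$$a_i=[0,i\delta],\quad w_{a_i}=0,\qquad\qquad b_j=[s_j,R],\quad w_{b_j}=-c([1,R]).$$
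For a site $v$ let $F_v(z)=c(z-v)+w_v$. A *contact* of two sites $u,v$ is a point $q$ such that $F_u(q)=F_v(q)\le F_{v'}(q)-\gamma$ for every other site $v'$.

Informally, the sites $a_i$ own parallel strips. Each $b_j$ owns part of a very large disc, whose rim cuts across the thin strips.

**Lemma 3.** *Let $p\ge3$ and let $N$ be large. Then the following hold, where $o(1)$ refers to $N\to\infty$.*

1. *$F_v(v)\le F_u(v)-\gamma$ for all sites $u\ne v$.*
2. *Every pair $a_i,b_j$ has two contacts $q^\pm_{ij}=[s_j\pm1+o(1),\,i\delta]$. On the line $t=i\delta$, for $s$ within $1/4$ of either contact, $|\partial_s(F_{a_i}-F_{b_j})|\ge1$.*
3. *Every pair $a_0,b_j$ has a further contact $q_j=[s_j,o(1)]$.*

*Proof.* The function $\varphi(s,t)=c([s,t])$ is symmetric, convex and even in each variable. Clarkson's inequality gives $\varphi(s,d)\ge\varphi(s,0)+2d^p$ for $d\ge0$. By convexity,
$$|t'|\ge|t|+d\quad\Longrightarrow\quad\varphi(s,t')\ge\varphi(s,t)+2d^p,\tag{2}$$
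and the same holds in the first variable.

Let $|s|\le4\kappa+6$ and $|t|\le p/R$. Then $F_{a_i}([s,t])=O(N^p)$, which is $o(R^{p-2})$ because $p\ge3$. Expanding $\varphi(s-s_j,R-t)-\varphi(1,R)$ by the binomial theorem, we get
$$\frac{F_{b_j}([s,t])-F_{a_i}([s,t])}{p(p-1)R^{p-2}}=(s-s_j)^2-1-\frac{2Rt}{p-1}+O(N^p/R).\tag{3}$$
The same expansion shows that the derivative in $s$ of the left side is $2(s-s_j)+O(N^p/R)$.

On the line $t=i\delta$ we have $Rt=o(1)$. So (3) vanishes at two points with $s=s_j\pm1+o(1)$, and the bound on the derivative holds near them. For $i=0$ and $s=s_j$, (3) is negative at $t=0$ and positive at $t=-p/R$. We let $q_j$ be a zero in between.

At each of these zeros, $a_i$ is nearer in the coordinate $t$ than every other $a_{i'}$ by at least $\delta$. Likewise $b_j$ is nearer in the coordinate $s$ than every other $b_{j'}$ by at least 1. By (2), the zeros are contacts.

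Statement 1 follows from (2) for two sites of the same family. For $v=a_i$ and $u=b_j$ it follows from (3), since $s_j\ge4$. For $v=b_j$ and $u=a_i$ we have $F_v(v)\le-2$ and $F_u\ge0$. □

## 4 Algorithms for non-crossing solutions

Here we turn Lemma 2 into an algorithm. Let $P$ be the number of sub-multisets of $\{m_1,\dots,m_k\}$. Thus $P\le2^k$, and $P=k+1$ in the balanced case.

**Theorem 2.** *SCC(1) is solvable in $P^2n^{O(\sqrt k)}(\log\Delta)^{O(1)}$ time, and SCC(2) in $P^2(n\Delta)^{O(\sqrt k)}$ time. For $p\ge2$ the unconstrained problem is solvable in $2^{O(k)}(n\Delta)^{O(\sqrt k)}$ time.*

*Proof.* Take the solution of Lemma 2. Extend its stars to a triangulation $T$ whose vertices are $X$, the $k$ centroids and the three corners. The centroids and corners form a dominating set of $T$. A planar graph with a dominating set of size $d$ has branchwidth $O(\sqrt d)$ [8].

Hence, for some $\omega=O(\sqrt k)$ depending only on $k$, there is a rooted binary tree whose leaves are the edges of $T$, with the following property. If $E'$ is the set of edges below a node, at most $\omega$ vertices meet both $E'$ and its complement. We call these the *boundary vertices* of $E'$.

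*A small family of subsets.* Let $\mathcal F$ consist of the subsets of $X$ formed by all points inside at most $2\omega+6$ triangles with vertices in $Z$, together with at most $\omega$ further points. The family has $|Z|^{O(\sqrt k)}$ members and can be listed by orientation tests. Let $Y(E')$ be the set of input points whose star edge lies in $E'$. We claim that $Y(E')\in\mathcal F$.

Let $S$ consist of the boundary vertices and the corners, and let $I$ be the set of the other vertices meeting $E'$. Let $U$ be the union of the triangles of $T$ with a vertex in $I$. These triangles have all their vertices in $I\cup S$, and no edge with an end in $I$ lies on the boundary of $U$.

So the boundary of $U$ consists of segments between points of $S$. Extending them to a triangulation of $S$, we write $U$ as a union of at most $2|S|$ triangles. The vertices of $T$ inside these triangles are exactly those of $I$. The set $Y(E')$ consists of $X\cap I$ and some boundary vertices, which proves the claim.

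*The dynamic program.* A *state* is a triple $(Y,L,M)$, where:

- $Y\in\mathcal F$;
- $L$ assigns loads in $\{1,\dots,n\}$ to at most $2\omega$ copies of candidates;
- $M$ is a sub-multiset of the prescribed sizes.

A *realization* of the state partitions $Y$ into open and closed groups. There is one open group for each candidate in $L$, which has the given load as its size and is served from that candidate. There is one closed group for each size in $M$, served from any candidate. For each state we store the cheapest realization generated by the following rules.

1. A single point served from a candidate forms an open group.
2. Realizations of two disjoint nonempty sets are united, merging open groups with the same candidate.
3. An open group is declared closed.

A rule is applied only when its result belongs to a state. States are processed by increasing $|Y|$, and then by decreasing number of open groups.

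Every realization of $(X,\emptyset,\{m_1,\dots,m_k\})$ is a feasible clustering whose weight is at most its cost. Conversely, restrict the optimal solution to $Y(E')$, and close the clusters entirely contained in this set. The centroids of the open groups are boundary vertices, so we obtain a realization of a state. At an inner node it arises from the nonempty restrictions at the children by rules 2 and 3. By induction, the stored cost is at most the cost of the restriction. At the root we thus obtain an optimal solution.

There are $P\,|Z|^{O(\sqrt k)}$ states, and we try all pairs of them. Proposition 1 gives the time bounds. For the unconstrained problem we replace $M$ by the number of closed groups, which is at most $k$. □

## 5 A lower bound for the Manhattan distance

In this section we show that the exponent of Theorem 2 is the right one for $p=1$.

**Theorem 3.** *Let $p=1$. From $(G,\kappa)$ one can compute in polynomial time a point set with $\Delta=n^{O(1)}$ and a threshold such that, for $k=3\kappa^2+\kappa$:*

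- *if $G$ has a $\kappa$-clique, some balanced $k$-clustering has weight below the threshold;*
- *otherwise every $k$-clustering has weight above it.*

*Hence balanced SCC(1) and the unconstrained problem are W[1]-hard in $k$. An $f(k)n^{o(\sqrt k)}$ algorithm for either of them finds $\kappa$-cliques in $g(\kappa)N^{o(\kappa)}$ time, for some function $g$.*

*Proof.* Encode the vertex $u$ by $e_u=u+2Nu^2$. The sum $e_u+e_{u'}$ determines $u+u'$ and $u^2+u'^2$, and hence the unordered pair. Let $D=2e_N$ and $L=100kD$.

*Loops.* For $1\le i\le\kappa$, *loop $i$* is the cycle of lattice points $(s,t)$ on the boundary of the square $i\le s,t\le i+\kappa$, oriented counterclockwise. Loops $i<j$ meet only at $(i+\kappa,j)$ and $(j,i+\kappa)$, where they cross. So the loops contain $k$ lattice points in all.

For each of these we place a site at $[Ls,Lt]$. An edge of a loop leads from a site $v$ to the site $v+Ld$, where $d\in\{\pm(1,1),\pm(1,-1)\}$ is its *direction*.

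*Light points.* For each edge and each $r\in\{\pm\frac12,\pm\frac32,\dots,\pm(2D-\frac12)\}$, we put two *light* points at the midpoint of the edge shifted by $(r,0)$.

*Anchors.* For each site $v$ we define a function of the integer vector $\xi=(x,y)\in[-D,D]^2$. If a loop turns at $v$ from direction $d$ to direction $d'$, let
$$f_v(\xi)=x^2+y^2+(2D+1)\,|\langle d-d',\xi\rangle|.$$
Otherwise let $f_v(\xi)=2x^2+2y^2$. We then add a penalty of 1 in two cases:

- at the site of $(i+\kappa,i)$, if $x$ is not of the form $2e_u$;
- at the site of $(i+\kappa,j)$ with $i<j\le\kappa$, if $x$ is not of the form $e_u+e_{u'}$ with $uu'$ an edge of $G$.

The vector $d-d'$ is parallel to an axis, and a penalty lowers second differences by at most 2. So $f_v$ is the sum of a convex integer sequence in $x$ and one in $y$.

If $f$ is such a sequence, then up to a constant $2f(x)=\sum_l|x-x_l|$ for a multiset of integers $x_l\in[-D,D]$. Indeed, give each interior integer the second difference of $f$ as its multiplicity, and correct the slope with copies of $D$ or $-D$. The multiset has even size, because the slopes of $2f$ are even. Adding pairs $\pm D$ gives any larger even size.

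Let $K=N^{O(1)}$ be a sufficiently large even number, at least $2L$ times the number of light points. Pairing abscissae with ordinates, we place $K-4D\deg v\ge K/2$ *anchors* in $v+[-D,D]^2$, where $\deg v$ is the number of loop edges at $v$. Their total distance from $v+\xi$ is $2f_v(\xi)$ plus a constant. There are $kK$ points in all.

*Shape of an optimum.* Centres at the sites cost at most $3DkK$. So an optimal unconstrained solution has a centre within distance $8Dk$ of each site, and these are all its centres. The nearest centre of an anchor is that of its site. The nearest centre of a light point belongs to an end of its edge, since all other sites are at least $2L$ from the midpoint.

Assign every point to its nearest centre. Anchors form the majority of each cluster, and its light points lie outside the range of the anchors in both coordinates. So we may take medians $v+\xi_v$ with integer $\xi_v\in[-D,D]^2$ as centres.

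*The weight.* For an edge $e$ from $u$ to $v$ with direction $d$, let $a_e=\langle d,\xi_u\rangle$ and $b_e=\langle d,\xi_v\rangle$. The light points of $e$ cost at least twice
$$\sum_r\big(L+\min(r-a_e,\,b_e-r)\big)=4DL+2D(b_e-a_e)-\sum_r\Big|r-\frac{a_e+b_e}2\Big|.$$
For $|m|\le2D$ we have $\sum_r|r-m|\le m^2+4D^2$, with equality when $m$ is an integer. Therefore, for a computable constant $C$, the weight is at least $C+2\Phi$, where
$$\Phi=\sum_vf_v(\xi_v)+\sum_e\Big(2D(b_e-a_e)-\frac{a_e^2+b_e^2}{2}\Big)+\sum_e\frac{(a_e-b_e)^2}4 .$$

We collect the first two sums by sites, using $(x+y)^2+(x-y)^2=2x^2+2y^2$. Apart from the penalties, the contribution of a site is:

- zero at a crossing;
- $\langle d^\perp,\xi_v\rangle^2$ where a single loop runs straight in direction $d$;
- at least $|\langle d-d',\xi_v\rangle|$ at a turn, and zero when this product vanishes.

Thus $\Phi$ is a nonnegative multiple of $1/4$. Suppose $\Phi=0$. Then all $a_e$ and $b_e$ on loop $i$ have a common value $z_i$. At $(i+\kappa,i)$ we get $x=z_i$, so $z_i=2e_{u_i}$ for some vertex $u_i$. At $(i+\kappa,j)$ we get $x=e_{u_i}+e_{u_j}$, so $u_iu_j$ is an edge. Hence $G$ has a $\kappa$-clique.

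Conversely, given a clique $u_1,\dots,u_\kappa$, let $z_i=2e_{u_i}$. Let $\xi_v$ be the sum of $z_id/2$ over the distinct directions $d$ of edges at $v$, where $i$ is the loop of the edge. Then $\Phi=0$, and the assignment to the nearest centres costs exactly $C$. Each edge of loop $i$ gives $4D+2z_i$ points to its tail and $4D-2z_i$ to its head, so every cluster has $K$ points.

We take the threshold $C+1/4$ and apply Remark 1. □

## 6 Main reduction

The reduction of Section 5 spends a cluster on every pair of clique vertices. For $p\ge3$, Lemma 3 lets us test the pairs at contacts, which need no additional clusters.

**Theorem 4.** *For every integer $p\ge3$ there is a polynomial-time reduction from Clique to balanced SCC($p$) that maps $(G,\kappa)$ to an instance with $k=2\kappa+2$ and $\Delta=n^{O(1)}$.*

There is one cluster for each site of Lemma 3, and a small horizontal displacement of its centroid encodes a vertex of $G$. We first express Clique as the minimization of a function $E$. Then we construct points whose optimal weight approximates $\min E$, up to an affine change of scale.

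### 6.1 Tests and reservoirs

We select two kinds of contacts.

- The *reservoirs* are $q^-_{i0}$ for $i\ge1$ and $q_j$ for $j\ge0$.
- The *tests* are the *pair tests* $q^\pm_{ij}$ and the *unary tests* $q^+_{i0}$ and $q^+_{0j}$, for $i,j\ge1$.

Viewed as edges between sites, the reservoirs form a spanning tree. Its leaves are the sites other than $a_0$ and $b_0$, which we call *free*. Let $r_v$ be the only reservoir of the free site $v$.

Write $g_v(z)=\partial_1c(z-v)$. For a test $\pi$ and a free site $v$ of this contact, set
$$\alpha_{\pi,v}=\begin{cases}g_v(\pi)-g_v(r_v)&\text{if } v=a_i,\\ g_v(r_v)-g_v(\pi)&\text{if } v=b_j.\end{cases}$$
In all other cases set $\alpha_{\pi,v}=0$.

The function $g_v$ depends only on the abscissa. Its derivative is at least 6 at horizontal distance at least 1 from $v$. By Lemma 3, the abscissa of $q^\pm_{ij}$ is $s_j\pm1+o(1)$ and that of $q_j$ is $s_j+o(1)$. Hence, for a test and its free sites,
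$$\alpha_{\pi,a_i}\ge1,\qquad\alpha_{q^+_{ij},b_j}\le-1,\qquad\alpha_{q^-_{ij},b_j}\ge1.\tag{4}$$

Let $\Gamma=N^{O(1)}$ be an integer bounding all $|\alpha_{\pi,v}|$, and let $M=400N^2\Gamma^4$. Set $\mu_\pi=M$ for a unary test, and $\mu_\pi=M/|\alpha_{\pi,a_i}\alpha_{\pi,b_j}|$ for $\pi=q^\pm_{ij}$ with $i,j\geq 1$. Then $\mu_\pi\ge400N^2\Gamma^2$. For real variables $x_v$ indexed by the free sites, define
$$L_\pi(x)=\sum_v\alpha_{\pi,v}x_v,\qquad\lambda_v=\sum_\pi\mu_\pi\alpha_{\pi,v}^2 .$$
By (4), the mixed terms coming from $q^+_{ij}$ and $q^-_{ij}$ cancel in the following sum:
$$\sum_\pi\mu_\pi L_\pi(x)^2=\sum_v\lambda_vx_v^2.\tag{5}$$

Let $\Lambda=\Gamma N+1$. The *targets* of a test $\pi$ between $a_i$ and $b_j$ are the numbers $\alpha_{\pi,a_i}\Lambda u+\alpha_{\pi,b_j}u'$, where $(u,u')$ ranges over:

- all pairs of vertices, if the test is unary;
- the pairs with $u=u'$, if $i=j\ge1$;
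- the pairs of adjacent vertices, in the remaining cases.

For each target $\zeta$ choose an even integer within 2 of $\mu_\pi\zeta$, and let $S_\pi$ be the set of these integers. Let $\bar h_\pi$ be the convex piecewise linear function on $[\min S_\pi,\max S_\pi]$ that interpolates $\nu^2/\mu_\pi$ at the points of $S_\pi$.

A *flow* is a choice of an integer $\nu_\pi$ in this interval for every test $\pi$. We define
$$E(\nu)=\sum_\pi\bar h_\pi(\nu_\pi)-\sum_{v\text{ free}}\frac1{\lambda_v}\Big(\sum_\pi\alpha_{\pi,v}\nu_\pi\Big)^2 .$$

**Lemma 4.** *If $G$ has a $\kappa$-clique then $\min E\le1$. Otherwise $\min E>6$.*

*Proof.* Using $-y^2/\lambda=\min_x(\lambda x^2-2xy)$ and (5), we have
$$E(\nu)=\min_x\sum_\pi\Big(\bar h_\pi(\nu_\pi)-2\nu_\pi L_\pi(x)+\mu_\pi L_\pi(x)^2\Big).$$
Each summand is piecewise linear in $\nu_\pi$, so it attains its minimum in $S_\pi$. Hence
$$\min_\nu E(\nu)=\min_x\sum_\pi\frac{\operatorname{dist}\big(\mu_\pi L_\pi(x),S_\pi\big)^2}{\mu_\pi}.\tag{6}$$
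Given a clique $u_1,\dots,u_\kappa$, take $x_{a_i}=\Lambda u_i$ and $x_{b_j}=u_j$. Every $L_\pi(x)$ is a target. So each of the at most $4N^2$ summands is at most $4/\mu_\pi$, and the sum is at most 1.

Conversely, suppose the sum in (6) is at most 6 for some $x$. Then every $L_\pi(x)$ is within $\sqrt{6/\mu_\pi}+2/\mu_\pi\le1/(4\Gamma)$ of a target. The unary tests and (4) give vertices $u_i,u'_j$ such that $|x_{a_i}-\Lambda u_i|$ and $|x_{b_j}-u'_j|$ are at most $1/(4\Gamma)$.

For a pair test $\pi$, the number $\alpha_{\pi,a_i}\Lambda u_i+\alpha_{\pi,b_j}u'_j$ is therefore within $(2\Gamma+1)/(4\Gamma)<1$ of a target. By (4) and the choice of $\Lambda$, different pairs of vertices give numbers at least 1 apart. So $u_i=u'_i$ for all $i$, and $u_i$ is adjacent to $u'_j$ for $i\ne j$. The vertices $u_i$ form a clique. □

### 6.2 The point set

Let $H=N^{c_0}$ for a sufficiently large integer constant $c_0$. The notation $O^*(\cdot)$ hides factors polynomial in $N$ that do not depend on $H$. Every cluster will have $K=2H^3$ points.

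*Numbers of light points.* Each test $\pi$ receives $\max S_\pi-\min S_\pi$ *light* points. Let $B$ be their total number, which is even. Each reservoir receives $2B$ light points.

In the *base distribution*, the points of each test go to its site $b_j$, and each reservoir is divided equally between its two sites. Let $n_v$ be the number of light points that $v$ receives in this way. It is even and $O^*(1)$.

A distribution is *regular* if every light point goes to one of the two sites of its contact, and every site $v$ receives $n_v$ of them. Its flow is defined by
$$\nu_\pi=\min S_\pi+\big(\text{number of points of }\pi\text{ given to its site }a_i\big).$$

Every flow comes from a regular distribution, and we may choose which points of each test go to $a_i$. Indeed, moving a test point from $b_j$ to $a_i$ is compensated by passing one reservoir point along each edge of the tree path from $a_i$ to $b_j$. There are at most $B$ such moves, so every reservoir has enough points.

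In a regular distribution, let $\bar\sigma_v$ be the sum of $g_v(q)$ over the light points given to the free site $v$, where $q$ is the contact of the point. Whatever $v$ gains at its tests, it loses at $r_v$. Hence
$$\bar\sigma_v=\beta_v+\sum_\pi\alpha_{\pi,v}\nu_\pi$$
for a constant $\beta_v=O^*(1)$. We define the convex functions $h_\pi(\nu)=\bar h_\pi(\nu)+2\nu\sum_{v\text{ free}}\alpha_{\pi,v}\beta_v/\lambda_v$. They satisfy
$$\sum_\pi h_\pi(\nu_\pi)-\sum_{v\text{ free}}\frac{\bar\sigma_v^2}{\lambda_v}=E(\nu)-\sum_{v\text{ free}}\frac{\beta_v^2}{\lambda_v}.\tag{7}$$

*Positions of light points.* The points of a reservoir lie exactly at the contact. The points of a test $\pi$ between $a_i$ and $b_j$ are denoted $z^{(l)}$, for $\min S_\pi<l\le\max S_\pi$. We place them on the line $t=i\delta$ so that
$$F_{a_i}(z^{(l)})-F_{b_j}(z^{(l)})=\frac{h_\pi(l)-h_\pi(l-1)}{H^2}.\tag{8}$$
By Lemma 3(2) this is possible within distance $O^*(H^{-2})$ of the contact.

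*Anchors.* For $r\in\{1,2\}$, a sum of values $\partial_rc(z-v)$ over any set of light points is $O^*(1)$. Choose $\lambda_\infty=O^*(1)$, at least 1 and at least $2k$ times the square of any such sum. Set $\lambda_{v,1}=\lambda_v$ for free $v$, and $\lambda_{v,r}=\lambda_\infty$ for all other pairs $(v,r)$.

The site $v$ receives $K_v=K-n_v\ge K/2$ *anchors*. Half of them lie at each of the two points $v\pm(\rho_{v,1},\rho_{v,2})$, where $\rho_{v,r}>0$ is defined by
$$2p(p-1)K_v\,\rho_{v,r}^{\,p-2}=H^2\lambda_{v,r}.\tag{9}$$
Thus $\rho_{v,r}^{\,p-2}=O^*(1/H)$, and $1/(4p^2H)\le\rho_{v,r}\le1$. There are $kK$ points in all.

### 6.3 The weight of clusters

A balanced clustering is *regular* if each cluster consists of the anchors of one site, together with the light points that this site receives in a regular distribution.

**Lemma 5.** *Every optimal balanced clustering is regular.*

*Proof.* Consider the *base clustering*, given by the base distribution. With centres at the sites it costs $O^*(K/H)$. So in an optimal clustering every site has an anchor that pays $O^*(1/H)$. Hence every site $v$ has a centroid $C_v$ within distance $O^*(H^{-1/p})$. The sites are at least $\delta$ apart, so these centroids are distinct, and they account for all $k$ clusters.

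Let $F'_v(z)=c(z-C_v)+w_v$. For an input point $z$, let $\bar z$ be its site if it is an anchor, and its contact otherwise. Then $F'_v(z)=F_v(\bar z)+O^*(H^{-1/p})$ for every $v$.

Let $v(z)$ and $v_0(z)$ be the sites of the clusters containing $z$ in the optimal and in the base clustering. Both clusterings are balanced, so the additive weights cancel, and optimality gives
$$\sum_z\big(F'_{v(z)}(z)-F'_{v_0(z)}(z)\big)\le0.$$

Call $z$ *misplaced* if it is an anchor outside the cluster of its site, or a light point outside the two clusters of its contact. By Lemma 3, a misplaced point contributes at least $\gamma/2$ to the sum. The other anchors contribute 0. The other light points contribute $O^*(H^{-1/p})$ in total, which is less than $\gamma/2$ in absolute value. So no point is misplaced, and the cluster of $v$ has $K-K_v=n_v$ light points. □

**Lemma 6.** *Let $A$ be the cluster of $v$ in a regular clustering, and let $\sigma_{v,r}$ be the sum of $\partial_rc(z-v)$ over its light points. Then*
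$$W(A)=\sum_{z\in A}c(z-v)-\sum_{r=1}^2\frac{\sigma_{v,r}^2}{H^2\lambda_{v,r}}+O^*(H^{-4}).$$

*Proof.* The two coordinates are minimized separately. Fix $r$, write $\rho,\sigma$ for $\rho_{v,r},\sigma_{v,r}$, and set $Q=H^2\lambda_{v,r}/4$. We have to minimize the convex function $f(\xi)=\sum_{z\in A}|z_r-v_r-\xi|^p$.

Let $|\xi|\le\rho$. By (9), the anchors contribute to $f(\xi)-f(0)$ the amount
$$\frac{K_v}2\big((\rho+\xi)^p+(\rho-\xi)^p-2\rho^p\big)=Q\xi^2+O(Q\xi^4/\rho^2).$$
The light points contribute $-\sigma\xi+O^*(\xi^2)$. Both error terms are nonnegative, the first by the binomial theorem and the second by convexity. So $f(\xi)-f(0)\ge Q\xi^2-\sigma\xi$ on $[-\rho,\rho]$.

Since $Q\rho\ge H/(16p^2)>|\sigma|$, we have $f(\pm\rho)>f(0)$. The minimum of $f$ is therefore attained in $[-\rho,\rho]$, and it is at least $f(0)-\sigma^2/(4Q)$. At $\xi=\sigma/(2Q)=O^*(H^{-2})$ this value is attained up to $O^*(H^{-4})$. □

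*Proof of Theorem 4.* Consider a regular clustering of weight $W$ with flow $\nu$. We have
$$\sum_zc(z-v(z))=\sum_zF_{v(z)}(z)-K\sum_vw_v.$$
The anchors and the reservoir points contribute a fixed amount to the right side. By (8) and the convexity of $h_\pi$, the right side is at least a constant plus $H^{-2}\sum_\pi h_\pi(\nu_\pi)$. Equality holds when each test gives its site $a_i$ the points of smallest index.

Now sum Lemma 6 over the clusters. For free $v$ we have $\sigma_{v,1}=\bar\sigma_v+O^*(H^{-2})$. The remaining terms $\sigma_{v,r}^2/\lambda_\infty$ add up to a number in $[0,1]$. By (7), there is a constant $C$ such that every regular clustering satisfies
$$H^2(W-C)\ge E(\nu)-1-O^*(H^{-2}).$$
Moreover, every flow $\nu$ belongs to a regular clustering with
$$H^2(W-C)\le E(\nu)+O^*(H^{-2}).$$

By Lemmas 4 and 5, the optimum is at most $C+2H^{-2}$ if $G$ has a $\kappa$-clique, and at least $C+4H^{-2}$ otherwise. The contacts and the solutions of (8) and (9) are approximated by bisection. All other quantities, including $C$, are given by explicit formulas in them. So the instance and the threshold $C+3H^{-2}$ can be computed in polynomial time to any inverse polynomial precision, and Remark 1 completes the reduction. □

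**Corollary 2.** *Let $p\ge3$ be an integer, and consider balanced SCC($p$) with polynomially bounded coordinates.*

1. *The problem is W[1]-hard in $k$.*
2. *An $f(k)n^{o(k)}$ algorithm for it finds $\kappa$-cliques in $g(\kappa)N^{o(\kappa)}$ time, for some function $g$.*
3. *For $0<\varepsilon<1$, an $n^{O(k^{1-\varepsilon})}$ algorithm for it solves 3-SAT with $m$ clauses in $2^{O(m^{1-\varepsilon}\log m)}$ time. This would contradict the Almost Exponential Time Hypothesis (see [11]).*

*Proof.* The first two statements follow from $k=2\kappa+2$ and $n=N^{O(1)}$. For the third, use the classical reduction from 3-SAT to Clique, which has $\kappa=m$ and $N=3m$. □

## 7 Conclusions

We have classified the integer values of $p$ for which size-constrained clustering in the plane has a sublinear exponent in $k$. For polynomially bounded coordinates, and assuming that Clique has no $f(\kappa)N^{o(\kappa)}$ algorithm, they are exactly $p=1$ and $p=2$. Under the same assumption the exponent is $\Theta(\sqrt k)$ for $p=1$ and $\Theta(k)$ for $p\ge3$. These two statements also hold for coordinates of arbitrary size, because the corresponding algorithms are polynomial in $\log\Delta$.

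Two cases are not settled here. For $p=2$ we give no lower bound, and our exponent $O(\sqrt k)$ requires bounded coordinates. We also do not treat non-integer $p$. In particular, for $1<p<2$ the estimate (3) fails, and a different arrangement of sites would be needed.
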